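\documentclass[10pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[parfill]{parskip}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Variance Reduction without Storing or Recomputing Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction methods pay for their speed in one of two ways: (i) they store a table of past gradients, or (ii) they evaluate a sample's gradient twice per visit. We ask what is possible when neither price is paid, so that every epoch evaluates one gradient per sample and memory is nearly linear in the dimension. For condition number $\kappa$, full-gradient acceleration takes order $\sqrt\kappa$ epochs, and no method that linearly combines a few stored vectors can do better. We show that this is not the true limit. Our method, ReplayVR, runs through a permutation twice and links the two passes by short tags. When $\kappa$ is at most the number of samples, it converges linearly and needs only $\widetilde O(\kappa^{2/5})$ epochs. A polynomial-time version needs $\widetilde O(\kappa^{3/7})$. We also prove that every method with nearly linear memory needs $\widetilde\Omega(\kappa^{1/3})$ epochs, even if it chooses the order of the samples adaptively.
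\end{abstract}

\section{Introduction}

We consider the finite-sum problem
\begin{equation}\label{eq:obj}
\min_{x\in\R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$ and $f^\star=\min f$. Large instances are usually solved in epochs, each of which visits every sample once.

The CentralVR method of De and Goldstein \cite{de} shows why this format is attractive. It draws a permutation, evaluates one gradient per sample, and refreshes its average gradient only at the end of the epoch. However, it keeps a table of $n$ gradients. Table~1 of \cite{de} lists two costs for each of their variance reduction (VR) methods: gradients stored, and gradients evaluated per iteration. Every method pays in one of the two columns.

Suppose that we pay in neither. Stochastic gradient descent is then available, but converges sublinearly. Alternatively, we can spend each epoch on one full gradient and accelerate, which takes $O(\sqrt\kappa\log(1/\epsilon))$ epochs \cite{nesterov}. This makes no use of the finite-sum structure, yet we know of no better guarantee under these constraints. In this paper we improve it by a power of $\kappa$, and we bound how far any improvement can go.

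\subsection{Background}

VR methods take steps along directions of the form
\begin{equation}\label{eq:vr}
\nabla f_i(x)-\nabla f_i(a)+\bar g,
\end{equation}
where $a$ is an earlier point and $\bar g$ is an average gradient. SAGA \cite{saga} and CentralVR look up $\nabla f_i(a)$ in a table. SVRG \cite{svrg} and its limited-memory relatives \cite{ksvrg} recompute it. With independent sampling and $\kappa\le n$, SAGA and SVRG need only $O(\log(1/\epsilon))$ passes. For linear models the table reduces to $n$ scalars. Our concern is general components that are accessed through their gradients.

Lower bounds for \eqref{eq:obj} count gradient evaluations \cite{ws16}, or show that the sample indices must be visible \cite{arjevani}. They do not restrict memory. A separate line of work proves memory lower bounds for minimizing a single nonsmooth function \cite{marsden,chenpeng,menart}.

We build on several known tools. Recovering a quantized vector from a nearby vector and a short message is Wyner--Ziv coding \cite{wz}, which has been used to save communication in distributed estimation and optimization \cite{davies,mayekar}. Our Gaussian codebook is an instance of the sampling schemes in \cite{br,la}. We also use randomized smoothing \cite{duchi} and an accelerated proximal outer loop \cite{guler,frostig}. The idea of smoothing a function and then exploiting the short steps of such a loop comes from parallel optimization and ball acceleration \cite{bubeck,ball}. Our hard instance combines Nemirovski's function \cite{nemirovski} with a variant of the wall function of \cite{bubeck}. What is new in the algorithm is the use of coding to replace the second gradient in \eqref{eq:vr}.

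\subsection{Contributions}

This work has three main contributions, which are summarized in Table~\ref{tab}.
\begin{itemize}
\item First, we present ReplayVR. For $\kappa\le n$ it uses one gradient per sample per epoch, $\widetilde O(d)$ bits of memory, and $\widetilde O(\kappa^{2/5})$ epochs. A polynomial-time version uses $\widetilde O(\kappa^{3/7})$ epochs.
\item Second, we prove that any method with $S$ bits of memory needs $\Omega(\kappa^{1/3}/(1+S/d))$ epochs. The method may be randomized, may choose its order adaptively, and may use its bits in any way.
\item Finally, a dimension count shows that methods confined to the span of $M$ stored vectors need $\Omega(\sqrt\kappa/M)$ epochs. The usual span assumption therefore gives the wrong exponent for this problem.
\end{itemize}

\begin{table}[h]
\centering
\caption{Costs for $\kappa\le n$, up to logarithmic factors. The first two rows use independent sampling.}\label{tab}
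\begin{tabular}{|l|c|c|c|}
\hline
Method & Storage (vectors) & Gradients/visit & Epochs\\\hline
SAGA & $n$ & 1 & $1$\\
SVRG & $1$ & 2 & $1$\\
Accelerated gradient descent & $1$ & 1 & $\kappa^{1/2}$\\\hline
ReplayVR, polynomial time (Theorem~\ref{thm:upper}b) & $1$ & 1 & $\kappa^{3/7}$\\
ReplayVR (Theorem~\ref{thm:upper}a) & $1$ & 1 & $\kappa^{2/5}$\\\hline
Any method (Theorem~\ref{thm:lower}) & $1$ & 1 & at least $\kappa^{1/3}$\\
Any span method (Theorem~\ref{thm:span}) & $1$ & 1 & at least $\kappa^{1/2}$\\\hline
\end{tabular}
\end{table}

\section{The ReplayVR Algorithm}\label{sec:alg}

\subsection{Computational Model}

An \emph{epoch} consists of $n$ iterations. In each iteration, the method picks an index $i$ not yet used in the epoch and a point $x$, and receives $\nabla f_i(x)$. An \emph{$S$-bit method} keeps at most $S$ bits from one iteration to the next. Computation within an iteration is unrestricted, and the method has free read-only access to a random seed.

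The method is given $n,d,\mu,L$, an accuracy $\epsilon\in(0,1)$, and numbers $\Delta>0$ and $H\ge1$ such that
\[
f(0)-f^\star\le\Delta,\qquad \|\nabla f_i(0)\|\le H\sqrt{L\Delta}\quad\text{for all }i.
\]
It \emph{solves the problem} if, on every such instance, its output satisfies $f(x_{\rm out})-f^\star\le\epsilon\Delta$ with probability at least $2/3$. We set $\Lambda=\log_2(2ndH/\epsilon)$. In describing and analyzing ReplayVR we rescale so that $L=\Delta=1$.

\subsection{Algorithm Overview}

The two sample gradients in \eqref{eq:vr} enter linearly. We can therefore collect the terms $\nabla f_i(a)$ in a vector $X_t$ during one epoch, and collect the terms $\nabla f_i(x)$ in a vector $X_t'$ during a second epoch with the same order. The difference $\delta_t=X_t'-X_t$ is the displacement of the SVRG iterate from $a$. The difficulty is that the second epoch must query at $a+\delta_t$, and by then $X_t$ has been overwritten.

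Suppose that both epochs can agree on a random point $c_t$ at distance about $r$ from $X_t$. Let them query at $a+X_t-c_t$ and $a+X_t'-c_t$ respectively. These points differ by exactly $\delta_t$, although neither epoch knows $\delta_t$. The common offset $\xi_t=X_t-c_t$ is independent noise, so the procedure is SVRG applied to a smoothed version of $f$.

Agreeing on $c_t$ is cheap. The second epoch holds $X_t'$, which is close to $X_t$, so a tag of about $d\|\delta_t\|^2/r^2$ bits identifies $c_t$. When $\|\delta_t\|\ll r$, the tags for many steps fit in the space of one vector. An accelerated proximal outer loop keeps the displacements this short on average.

\subsection{Codebooks}\label{sec:code}

A codebook is read from the seed. Given $X$, it selects a codeword $c$ and, for a size parameter $B$, a tag. Given $X'$ and the tag, a decoder returns a codeword or reports failure. The codeword does not depend on $B$.

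\textbf{Gaussian codebook.} Take a unit-rate Poisson process of points $(c,h)\in\R^d\times(0,\infty)$, each labeled with an independent infinite string of fair bits. Let $p_X$ be the density of $\mathcal N(X,\frac{r^2}{d}I)$. Select the point that minimizes $h/p_X(c)$. Its tag is the first $B$ bits of its label. The decoder lists all points with $h\le2^{B/2}p_{X'}(c)$. If exactly one has the given tag, it returns that point's $c$. Otherwise it reports failure.

\textbf{Lattice codebook.} Draw $w$ uniformly from $[0,1)^d$, and set
\[
z(X)=\lfloor \sqrt d\,X/r+w\rfloor,\qquad c=\tfrac r{\sqrt d}\big(z(X)-w+\tfrac12\mathbf 1\big).
\]
Fix a prime $\pi>d$ that exceeds twice the absolute value of every coordinate of $z(X)$ and $z(X')$. The tag consists of the $2B$ sums $\sum_jz_j(X)\,j^k$ for $0\le k<2B$, together with one uniformly random linear check, all modulo $\pi$. The decoder uses Reed--Solomon decoding \cite{massey} to look for a vector with these sums that differs from $z(X')$ in at most $B$ coordinates. It reports failure unless it finds one that also passes the random check.

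\subsection{Algorithm Details for ReplayVR}\label{sec:details}

The method has one parameter $m\in[1,\kappa]$. We set
\[
\lambda=\frac1m,\quad \tau=\sqrt{\frac m\kappa},\quad N=\Big\lceil\frac{32}\tau\Big\rceil,\quad J=\lceil\log_2m\rceil+\lceil\log_4(32N)\rceil,\quad \eta=\frac1{128}.
\]
The symbol $[\,\cdot\,]$ denotes unbiased random rounding of each coordinate to $\theta\mathbb Z$. The spacing $\theta$ is defined by $d\theta^2=\eta^2r_{\min}^2/n$, where $r_{\min}$ is the smallest radius $r$ used. All random choices are independent and are read from the seed, so they can be repeated. Algorithm~\ref{alg:outer} lists the outer loops, and Algorithm~\ref{alg:stage} lists one stage.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{initialize} $x\gets0$
\FOR{phase $p=0,\dots,\lceil\log_2(20/\epsilon)\rceil-1$}
\STATE set $\Delta_p=2^{-p}$, $\ r^2=\Delta_p/10^5$, $\ x_{-1}=x_0=x$
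\FOR{$k=0,\dots,N-1$}
\STATE set $y_k=x_k+(1-\tau)(x_k-x_{k-1})$ and $a_0=y_k$
\STATE for $j=0,\dots,J-1$: $\ a_{j+1}\gets\textsc{Stage}(a_j,y_k,\nu_j)$, where $\nu_j=\max(2^{-j},\lambda)$
\STATE $x_{k+1}\gets[a_J]$
\ENDFOR
\STATE $x\gets x_k$ for $k$ uniform in $\{0,\dots,N-1\}$, drawn in advance
\ENDFOR
\STATE \textbf{return} $x$
\end{algorithmic}
\caption{ReplayVR}\label{alg:outer}
\end{algorithm}

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE in one epoch, compute $\bar g=\frac1n\sum_i[\nabla f_i(a+\zeta_i)]$, with the $\zeta_i$ i.i.d.\ and distributed as $X-c$
\STATE set $T=\lceil2048/\nu\rceil$ and $X_0=X_0'=0$
\FOR{$t=0,\dots,T-1$}
\STATE draw $i_t$ uniformly from $\{1,\dots,n\}$, and let $c_t$ be the codeword of $X_t$ in a fresh codebook
\STATE $X_{t+1}\gets\big[X_t-\eta\big(\nabla f_{i_t}(a+X_t-c_t)+\nu X_t\big)\big]$
\STATE $X'_{t+1}\gets\big[X'_t-\eta\big(\nabla f_{i_t}(a+X'_t-c_t)+\nu X'_t+\bar g+\nu(a-y)\big)\big]$
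\ENDFOR
\STATE \textbf{return} $a+X_t'-X_t$ for $t$ uniform in $\{0,\dots,T-1\}$, drawn in advance
\end{algorithmic}
\caption{\textsc{Stage}$(a,y,\nu)$}\label{alg:stage}
\end{algorithm}

Lines 5 and 6 of Algorithm~\ref{alg:stage} are executed in different epochs, as follows. \emph{Attempt} $j=0,1,\dots$ cuts the $T$ steps into at most $2^j$ segments of length at most $\ell_j=\lceil T/2^j\rceil$. It uses tags of size $B_j=\lceil C_0d\Lambda/\ell_j\rceil$, where $C_0$ is a large absolute constant. Each segment takes two epochs, and both begin with the segment's indices in order.
\begin{enumerate}
\item The first epoch advances $X$ and stores the tag of each $c_t$.
\item The second epoch advances $X'$, decoding $c_t$ from $X_t'$ and its tag.
\end{enumerate}
The remaining gradients of these epochs are ignored. The attempt is abandoned if an index repeats within a segment or the decoder reports failure. The next attempt then restarts the loop with the \emph{same} random choices. When $\ell_j=1$ we keep a copy of $X_t$ and recompute $c_t$ from it, so this last attempt always succeeds.

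\section{Convergence Analysis}

We now state the main result. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:upper}
Let $\kappa\le n$ and $d\ge\kappa^{1/5}$.
\begin{enumerate}
\item[(a)] With the Gaussian codebook and $m=\kappa^{1/5}$, ReplayVR solves the problem using $O(d\Lambda)$ bits of memory and
\[
O\big(\kappa^{2/5}\log(2\kappa)\log(2/\epsilon)\big)\ \text{epochs}.
\]
\item[(b)] With the lattice codebook and $m=\kappa^{1/7}$, it solves the problem using $O(d\Lambda^2)$ bits of memory and $O(\kappa^{3/7}\log(2\kappa)\log(2/\epsilon))$ epochs. The number of arithmetic operations and the number of random reals in the seed are polynomial in $n$, $d$ and $\Lambda$.
\end{enumerate}
\end{theorem}

\subsubsection*{Remark on the Exponent}
A phase has $N=O(\sqrt{\kappa/m})$ proximal steps. Their squared lengths add up to $O(mr^2)$, and each is computed with $\widetilde O(m)$ stochastic steps. The Gaussian tags of a whole phase therefore occupy $\widetilde O(m^2)$ vectors' worth of bits, and the phase takes $\widetilde O(\sqrt{\kappa/m}+m^2)$ epochs. The choice $m=\kappa^{1/5}$ balances the two terms. Part (a) makes no claim about running time, and we have not tried to make the constants practical.

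\section{Lower Bounds}

Below, $c$ and $C$ are positive absolute constants. The first bound holds for every method in our model.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\kappa\ge C$ and $d\ge C\kappa^{3/2}\log(n\kappa)$. Every $S$-bit method that solves the problem with $\epsilon=1/10$ and $H=n^2d$ uses at least
\[
\frac{c\,\kappa^{1/3}}{1+S/d}
\]
epochs. This holds even if memory is restricted only between epochs.
\end{theorem}

In particular, a polylogarithmic number of epochs requires $\widetilde\Omega(d\kappa^{1/3})$ bits. With one gradient per visit, no choice of sample order can match the rate of SVRG at its memory cost.

An \emph{$M$-vector span method} carries $M\ge1$ real vectors, initially zero, from each epoch to the next. Its queries, the vectors it carries forward, and its output lie in the span of the vectors carried into the current epoch and the gradients evaluated so far in that epoch. The coefficients are arbitrary, and arithmetic is exact.

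\begin{theorem}\label{thm:span}
Let $n\ge2$, $\kappa\ge C$ and $d\ge n+\kappa$. Every $M$-vector span method that solves the problem with $\epsilon=1/10$ and $H=n\kappa^3$ uses at least $c\sqrt\kappa/M$ epochs.
\end{theorem}

ReplayVR escapes this bound because selecting and decoding $c_t$ are nonlinear operations.

\section{Conclusion}

A method can benefit from the finite-sum structure without a gradient table and without a second gradient per visit. With nearly linear memory and $\kappa\le n$, the optimal number of epochs in high dimension lies between $\kappa^{1/3}$ and $\kappa^{2/5}$, up to logarithmic factors. Span methods need $\kappa^{1/2}$. We have not determined the exact exponent. ReplayVR also depends on reusing a permutation, so its guarantee does not extend to orders that are redrawn in every epoch outside the method's control.

\section{Proofs of Technical Results}\label{sec:proofs}

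\subsection{Lemmas}

\begin{lemma}\label{lem:code}
Fix $X,X'$ and let $\delta=X'-X$. For either codebook, the law of $\xi=X-c$ does not depend on $X$, has mean zero, and satisfies $\E\|\xi\|^2\le r^2$.
\begin{enumerate}
\item[(a)] The Gaussian decoder returns a wrong codeword with probability at most $2^{-B/2}$. If $d\|\delta\|^2/r^2\le B/8$, it reports failure with probability at most $2e^{-B/5}$.
\item[(b)] The lattice decoder returns a wrong codeword with probability at most $1/\pi$. If $d\|\delta\|/r\le B/2$, it reports failure with probability at most $e^{-B/6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The points $(c,h/p_X(c))$ form a Poisson process with intensity $p_X(c)\,dc\,dw$. The selected point therefore has $c\sim p_X$, and $w=h/p_X(c)$ is an independent standard exponential. Given this point, the others form a unit-rate Poisson process on a subset of the space. On average at most $2^{B/2}$ of them are listed, so the probability that one is listed and has the same tag is at most $2^{-B/2}$. The selected point is listed unless $w\,p_X(c)/p_{X'}(c)>2^{B/2}$. The left side has mean $\int p_X^2/p_{X'}=\exp(d\|\delta\|^2/r^2)\le e^{B/8}$. Markov's inequality gives the claim.

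(b) The vector $\xi$ is uniform on a centered cube of side $r/\sqrt d$. A wrong candidate passes the independent random check with probability $1/\pi$. The coordinates of $z(X)$ and $z(X')$ differ independently, with probabilities at most $\sqrt d\,|\delta_j|/r$. The expected number of differences is thus at most $d\|\delta\|/r\le B/2$. By Chernoff's bound it exceeds $B$ with probability at most $e^{-B/6}$. If it does not, the $2B$ sums determine $z(X)$.
\end{proof}

Lemmas~\ref{lem:stage}--\ref{lem:phase} concern the \emph{ideal process}, that is, Algorithms~\ref{alg:outer} and~\ref{alg:stage} executed exactly as written, with no decoding. Fix a phase, and define
\[
F(x)=\E f(x+\xi),\qquad \varphi=\frac{6r^2}{n\lambda}.
\]
The function $F$ is $\mu$-strongly convex and $1$-smooth, and $f\le F\le f+r^2/2$.

\begin{lemma}\label{lem:stage}
Fix $a$, $y$ and $\nu\in[\lambda,1]$. Let $P(x)=F(x)+\frac\nu2\|x-y\|^2$ and $\Gamma=P-\min P$. The output $a^+$ of \textsc{Stage}$(a,y,\nu)$ satisfies
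\[
\E\,\Gamma(a^+)\le\tfrac14\Gamma(a)+\varphi .
\]
With $U=68(\Gamma(a)+\varphi)/\nu$, we also have $\E\|\delta_t\|^2\le U$ for all $t$, and $\Pr(\max_t\|\delta_t\|^2>s)\le U/s$ for all $s>0$.
\end{lemma}

\begin{proof}
Let $\hat x$ minimize $P$, and let $\rho=\bar g-\nabla F(a)$. The terms of $\bar g$ are independent, so $\E\|\rho\|^2\le(r^2+d\theta^2)/n\le2r^2/n$. Condition on $\rho$.

By Lemma~\ref{lem:code}, $\xi_t=X_t-c_t$ is independent of the past and of $i_t$. Hence $\phi_t(x)=f_{i_t}(x+\xi_t)+\frac\nu2\|x-y\|^2$ is convex and $2$-smooth, with conditional mean $P$. Subtracting line 5 from line 6 gives $\delta_{t+1}=\delta_t-\eta v_t$, where
\[
v_t=\nabla\phi_t(a+\delta_t)-\nabla\phi_t(a)+\nabla P(a)+\rho+\omega_t .
\]
The rounding term $\omega_t$ has conditional mean zero and second moment at most $d\theta^2/\eta^2\le2r^2/n$.

Write $\E_t$ for expectation given the past, and put $\Gamma_t=\Gamma(a+\delta_t)$. A convex $2$-smooth function $\phi$ satisfies
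\[
\|\nabla\phi(x)-\nabla\phi(\hat x)\|^2\le4\big(\phi(x)-\phi(\hat x)-\ip{\nabla\phi(\hat x)}{x-\hat x}\big)
\]
\cite[Theorem 2.1.5]{nesterov}. Thus $\E_t\|\nabla\phi_t(x)-\nabla\phi_t(\hat x)\|^2\le4\Gamma(x)$. Split $v_t$ into $\nabla\phi_t(a+\delta_t)-\nabla\phi_t(\hat x)$, the centered version of $\nabla\phi_t(\hat x)-\nabla\phi_t(a)$, and the terms $\rho$ and $\omega_t$. This gives
\[
\E_t\|v_t\|^2\le16\Gamma_t+16\Gamma(a)+4\|\rho\|^2+8r^2/n .
\]
Let $R_t=\|a+\delta_t-\hat x\|^2$. Strong convexity and Young's inequality give
\[
\ip{\E_tv_t}{a+\delta_t-\hat x}\ge\Gamma_t+\tfrac\nu2R_t-\|\rho\|\sqrt{R_t}\ge\Gamma_t-\|\rho\|^2/(2\nu).
\]
Since $16\eta^2=\eta/8$ and $4\eta^2\le\eta/\nu$, expanding $R_{t+1}$ yields
\begin{equation}\label{eq:step}
\E_tR_{t+1}\le R_t-\eta\Gamma_t+\eta W,\qquad W=\frac{\Gamma(a)}8+\frac{2\|\rho\|^2+2r^2/n}{\nu}.
\end{equation}
Here $\E W\le\Gamma(a)/8+\varphi$, $R_0\le2\Gamma(a)/\nu$ and $16/\nu\le\eta T\le17/\nu$. Summing \eqref{eq:step} over $t<T$ and dividing by $\eta T$ proves the first claim.

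By \eqref{eq:step}, $R_t+(T-t)\eta W$ is a nonnegative supermartingale. Its initial value has mean at most $U/4$. The other two claims follow from $\|\delta_t\|^2\le2R_t+2R_0$ and the maximal inequality.
\end{proof}

\begin{lemma}\label{lem:prox}
Fix $y=y_k$. Let $P_j=F+\frac{\nu_j}2\|\cdot-y\|^2$, with minimizer $\hat x_j$, and let $\Gamma^{(j)}=P_j-\min P_j$. Put $D=\|\hat x_J-y\|$, and note that $\nu_J=\lambda$. Then
\[
\E\,\Gamma^{(j)}(a_j)\le\nu_jD^2+2\varphi\quad(0\le j\le J),\qquad \E\,\Gamma^{(J)}(x_{k+1})\le\frac{\lambda D^2}{32N}+3\varphi .
\]
\end{lemma}

\begin{proof}
The distance from $y$ to the minimizer is nonincreasing in the weight, so $\|\hat x_j-y\|\le D$. Write $\gamma_j=\E\,\Gamma^{(j)}(a_j)$. As $P_0$ is $2$-smooth, $\gamma_0\le D^2$. We have $P_{j+1}\le P_j$ and
\[
\min P_j\le P_j(\hat x_{j+1})\le\min P_{j+1}+\tfrac12(\nu_j-\nu_{j+1})D^2 .
\]
Lemma~\ref{lem:stage} therefore gives
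\[
\gamma_{j+1}\le\tfrac14\gamma_j+\varphi+\tfrac12(\nu_j-\nu_{j+1})D^2 .
\]
Since $\nu_j\le2\nu_{j+1}$, the first claim follows by induction. The last $\lceil\log_4(32N)\rceil$ stages all have weight $\lambda$, so $\gamma_J\le\lambda D^2/(32N)+2\varphi$. Unbiased rounding adds at most $d\theta^2\le\varphi$.
\end{proof}

\begin{lemma}\label{lem:phase}
Suppose that $\kappa\le n$ and $\E f(x_0)-f^\star\le\Delta_p$. Let $e_k=\E F(x_k)-\min F$, and let $D_k$ be the value of $D$ in outer step $k$. Then
\[
\sum_{k<N}\Big(\tau e_k+\frac\lambda8\E D_k^2\Big)\le8\Delta_p,\qquad \sum_{k<N}\Big(\E D_k^2+\frac{3\varphi}\lambda\Big)=O(mr^2),
\]
and the output $x$ of the phase satisfies $\E f(x)-f^\star\le\Delta_p/2$.
\end{lemma}

\begin{proof}
Let $x^\star$ minimize $F$. Define $z_k$ by $x_k=(1-\tau)x_{k-1}+\tau z_k$, and put $u=(1-\tau)x_k+\tau x^\star$. Then $z_0=x_0$ and
\[
u-y_k=\tau(x^\star-z_k),\qquad u-x_{k+1}=\tau(x^\star-z_{k+1}).
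\]
Write $\hat x=\hat x_J$, $\Gamma=\Gamma^{(J)}(x_{k+1})$ and $s=1/(2N)$. Strong convexity of $P_J$ gives $\frac\lambda2\|x_{k+1}-\hat x\|^2\le\Gamma$ and
\[
F(x_{k+1})+\tfrac\lambda2\|x_{k+1}-y_k\|^2+\tfrac\lambda2\|u-\hat x\|^2\le F(u)+\tfrac\lambda2\|u-y_k\|^2+\Gamma .
\]
By Young's inequality,
\[
\tfrac\lambda2\|u-\hat x\|^2\ge(1-s)\tfrac\lambda2\|u-x_{k+1}\|^2-\Gamma/s,\qquad \tfrac\lambda2\|x_{k+1}-y_k\|^2\ge\tfrac\lambda4D_k^2-\Gamma .
\]
Let $V_k=e_k+\frac\mu2\E\|z_k-x^\star\|^2$. We use $\lambda\tau^2=\mu$, convexity of $F$ at $u$, and the bound $(2+1/s)\E\Gamma\le\frac\lambda8\E D_k^2+12N\varphi$ from Lemma~\ref{lem:prox}. Together these give
\[
(1-s)V_{k+1}+\tau e_k+\tfrac\lambda8\E D_k^2\le V_k+12N\varphi .
\]
Multiply by $(1-s)^k\in[\frac12,1]$ and sum over $k<N$. The first sum in the lemma is then at most $2(V_0+12N^2\varphi)$. Now $V_0\le2e_0\le3\Delta_p$. Also $N^2\le33^2\lambda\kappa$, so
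\[
12N^2\varphi\le72\cdot33^2\,\kappa r^2/n\le\Delta_p .
\]
This proves the first bound. The second follows because $\Delta_p/\lambda=10^5mr^2$. Finally $\tau N\ge32$, so the average of the $e_k$ is at most $\Delta_p/4$. Passing from $F$ to $f$ costs at most $r^2/2$.
\end{proof}

The last lemma describes the hard function for both lower bounds. Let $q\ge2$ be the largest integer for which $K=9q^3$ satisfies $1+64K^2\le\kappa$. Then $K=\Theta(\sqrt\kappa)$ and $q^2=\Theta(\kappa^{1/3})$. Let $u_1,\dots,u_K$ be orthonormal, and let $\beta=K^{-3/2}$. For $1\le\ell\le K$ define
\begin{align*}
Y_\ell&=\{y:\ \|y\|\le1,\ |\ip{u_k}y|\le\beta\text{ for all }k\le\ell\},\qquad w_\ell(x)=\max_{y\in Y_\ell}\ip yx,\\
g_\ell(x)&=\max\Big\{\max_{k\le\ell}\big(\ip{u_k}x-4k\big),\ \sqrt K\,w_\ell(x)-16K\Big\},\\
G_\ell(x)&=\min_p\big\{g_\ell(p)+\tfrac12\|x-p\|^2\big\}.
\end{align*}
Each $G_\ell$ is convex, $1$-smooth and $\sqrt K$-Lipschitz. With $G=G_K$ and $\mu=1/(64K^2)$, our instances are
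\begin{equation}\label{eq:hard}
f_i(x)=G(x)+\tfrac\mu2\|x\|^2+\ip{b_i}x,\qquad \sum_ib_i=0 .
\end{equation}
These functions are $\mu$-strongly convex and $\kappa\mu$-smooth. Other values of $\mu$ and $\Delta$ are obtained by rescaling.

Let $x^{\perp\ell}$ be the component of $x$ orthogonal to $u_1,\dots,u_\ell$. Call $x$ \emph{$\ell$-generic} if $|\ip{u_k}x|\le\beta\|x^{\perp\ell}\|$ for all $k>\ell$.

\begin{lemma}\label{lem:hard}
\begin{enumerate}
\item[(a)] We have $f(0)-f^\star\le\Delta:=16K$. If $x$ is $\ell$-generic for some $\ell<K$, then $f(x)-f^\star\ge\Delta/8$.
\item[(b)] For every $x$, $\nabla G_\ell(x)\in\operatorname{span}(x,u_1,\dots,u_\ell)$.
\item[(c)] If $x$ is $\ell$-generic and $\nabla G(x)\ne\nabla G_\ell(x)$, then $\|x^{\perp\ell}\|\le18\sqrt K$ and
\[
2+4(\ell-k)\le|\ip{u_k}x|\le17K^2\qquad\text{for all }k\le\ell .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $G\ge-16K$ and $G(0)\le0$, which gives the first claim. At $x^\circ=-8K\sum_ku_k$ we have $w_K(x^\circ)\le8\sqrt K$. Hence $g_K(x^\circ)\le-8K$ and $f^\star\le-8K+K/2$. On the other hand, $G(x)\ge\ip{u_K}x-4K-\frac12$. A generic $x$ therefore has
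\[
f(x)\ge-4K-\tfrac12-\beta\|x\|+\tfrac\mu2\|x\|^2\ge-4K-\tfrac12-32/K\ge-5K .
\]

(b) Let $p$ attain the minimum in $G_\ell(x)$, so that $\nabla G_\ell(x)=x-p\in\partial g_\ell(p)$. The function $g_\ell$ is invariant under orthogonal maps that fix $u_1,\dots,u_\ell$. Since $p$ is unique, $p^{\perp\ell}$ is a multiple of $x^{\perp\ell}$.

(c) The function $g_\ell$ is a maximum of affine pieces. The map $A(z)=g_\ell(p)+\ip{x-p}{z-p}$ is a convex combination of pieces that are active at $p$. Thus
\[
x-p=(1-\alpha)v+\alpha\sqrt K\,y
\]
with $\alpha\in[0,1]$, $v\in\operatorname{conv}(u_1,\dots,u_\ell)$ and $y\in Y_\ell$. If $\alpha>0$, then $y^{\perp\ell}$ is a multiple of $x^{\perp\ell}$, so genericity gives $y\in Y_K$. In either case $A$ is a convex combination of pieces of $g_K$, and so $A\le g_K$.

Suppose that $\ip{u_k}p-4k\le g_\ell(p)$ for all $k>\ell$. Since $w_K\le w_\ell$, we get $g_K(p)\le A(p)$. Then $x-p\in\partial g_K(p)$, so $\nabla G(x)=x-p$, contrary to assumption. The inequality must therefore fail for some $k>\ell$. As $p$ is also $\ell$-generic,
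\begin{equation}\label{eq:low}
g_\ell(p)<\beta\|p^{\perp\ell}\|-4(\ell+1).
\end{equation}
Because $w_\ell(p)\ge\|p^{\perp\ell}\|$ and $K\ge72$, this forces $\|p^{\perp\ell}\|\le17\sqrt K$. The right side of \eqref{eq:low} is then at most $-3-4\ell$. For $k\le\ell$ it follows that
\[
\ip{u_k}p\le-3-4(\ell-k),\qquad \beta|\ip{u_k}p|\le w_\ell(p)\le16\sqrt K .
\]
Finally, $|\ip{u_k}{x-p}|\le1$ for $k\le\ell$, and $\|x-p\|\le\sqrt K$. The stated bounds follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
\emph{Accuracy.} By Lemma~\ref{lem:phase} and induction over the phases, the ideal process ends with expected error at most $\epsilon/20$. Its error exceeds $\epsilon$ with probability at most $1/20$.

\emph{Memory.} Apart from tags and counters, the implementation holds $O(1)$ vectors on the grid. These are $x_k$, $x_{k-1}$, $a-y_k$, a partial sum for $n\bar g$, the vectors $X_t$ and $X_t'$, and saved copies. The point $y_k$ is recomputed when needed.

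In the ideal process, each of these vectors has second moment $(2nH)^{O(1)}$. For the iterates and anchors this follows from Lemmas~\ref{lem:prox} and~\ref{lem:phase} and strong convexity. Next, $\|\nabla f_i(x)\|\le H+\|x\|$. The partial sums and the $X_t$ are sums of at most $n+T$ such gradients and their rounding errors, with weights at most one in absolute value. Lastly, $X_t'=X_t+\delta_t$, and Lemma~\ref{lem:stage} bounds $\delta_t$.

The process produces $2^{O(\Lambda)}$ vectors in total. By Markov's inequality, with probability at least $0.99$ all have norm $2^{O(\Lambda)}$. Since $1/\theta=2^{O(\Lambda)}$, each then fits in $O(d\Lambda)$ bits. We halt on overflow, and take $\pi=2^{\Theta(\Lambda)}$ with a large enough constant.

We have $T\le2049m\le2049d$, so $\ell_jB_j=O(d\Lambda)$. The tags of one segment thus take $O(d\Lambda)$ bits in case (a) and $O(d\Lambda^2)$ bits in case (b).

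\emph{Correct decoding.} Every $B_j$ is at least $C_0\Lambda/2049$. Apply Lemma~\ref{lem:code} to each step of the ideal process, conditionally on its past, and to each $j$. There are $2^{O(\Lambda)}$ such pairs. For large $C_0$, the following holds except with probability $0.01$, provided there is no overflow. No decoder returns a wrong codeword, and none reports failure while the distance condition of Lemma~\ref{lem:code} holds. On this event, the implementation reproduces the ideal process exactly.

\emph{Number of epochs.} Consider an attempt with $\ell_j\ge2$, so that $2^j<T$ and $\ell_j\le2T/2^j$. Call it \emph{safe} if no index repeats within a segment and
\[
\max_t\|\delta_t\|^2\le r^2\Lambda2^j/T\quad\text{in case (a)},\qquad \max_t\|\delta_t\|\le r2^j/T\quad\text{in case (b)}.
\]
For $C_0\ge16$ these bounds imply the distance conditions, so a safe attempt succeeds on the event above. Attempt $j+1$ takes at most $2^{j+2}$ epochs. On that event, a stage therefore takes at most
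\[
Q=3+\sum_{j:\,\ell_j\ge2}2^{j+2}\,\mathbf 1\{\text{attempt $j$ is not safe}\}
\]
epochs. The quantity $Q$ is a function of the ideal process.

An index repeats within some segment with probability at most $T\ell_j/n$. This contributes $O(T^2\log T/n)=O(1)$ to $\E Q$, because $T=O(n^{1/5})$. For every stage of outer step $k$, Lemmas~\ref{lem:stage} and~\ref{lem:prox} give
\[
\Pr\big(\max_t\|\delta_t\|^2>s\big)\le U_k/s,\qquad U_k=68\big(\E D_k^2+3\varphi/\lambda\big).
\]
By Lemma~\ref{lem:phase}, $\sum_kU_k=O(mr^2)$.

In case (a), $\log T=O(\Lambda)$ gives $\E Q=O(1+mU_k/r^2)$. Summing over stages and outer steps, the bound for a phase has expectation
\[
O\big(J(N+m^2)\big)=O\big(\kappa^{2/5}\log(2\kappa)\big).
\]
In case (b), summing $2^j\min\{1,U_kT^2/(r^24^j)\}$ over $j$ gives $\E Q=O(1+m\sqrt{U_k}/r)$. By Cauchy--Schwarz, the bound for a phase has expectation
\[
O\big(J(N+m^{3/2}N^{1/2})\big)=O\big(\kappa^{3/7}\log(2\kappa)\big).
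\]
We stop the method after $20$ times the resulting bound for all phases. The total failure probability is at most $0.05+0.01+0.01+0.05<1/3$. In case (b), every operation described in Section~\ref{sec:alg} takes polynomial time and uses polynomially many random numbers.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Fix the method's seed, and suppose that it runs for $E\le q^2$ epochs. In \eqref{eq:hard}, take $u_1,\dots,u_K$ to be a uniformly random orthonormal system. Independently, take the $b_i$ to be i.i.d.\ $\mathcal N(0,\sigma^2I)$ conditioned on having sum zero, with $\sigma^2=2n^3K$. With probability at least $0.99$, all $\|b_i\|\le2\sigma\sqrt d$, and the instance is admissible for $H=n^2d$.

Divide the $u_k$ into $q^2$ consecutive blocks of $9q$ vectors. Say that $x$ \emph{hits} block $j$ if the component of $x$ orthogonal to the earlier blocks is nonzero and has at least half of its squared norm in the span of block $j$.

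\emph{Step 1: a successful run hits every block but the last.} For $j<q^2$, let $\ell=9qj$ and consider the run in which $G$ is replaced by $G_\ell$. Its queries and output depend only on the first $j$ blocks and the $b_i$. A coordinate of a random unit vector in dimension at least $d/2$ exceeds $\beta$ in absolute value with probability at most $2e^{-d\beta^2/4}$. Since $d\ge C\kappa^{3/2}\log(n\kappa)$, a union bound shows that, with probability at least $0.99$, all these points are $\ell$-generic for every $j$. Assume this event.

If $x$ is $\ell$-generic and $\nabla G(x)\ne\nabla G_\ell(x)$, then by Lemma~\ref{lem:hard}(c) its squared norm in block $j$ is at least
\[
\sum_{k=0}^{9q-1}(2+4k)^2\ge4(9q)^3=324K\ge\|x^{\perp\ell}\|^2 .
\]
Such an $x$ hits block $j$. So if no query of the real run hits block $j$, induction shows that the real run coincides with the run on $G_\ell$. Its output is then $\ell$-generic, and it fails by Lemma~\ref{lem:hard}(a).

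\emph{Step 2: fixed queries hit few blocks.} Given the earlier blocks, block $j$ spans a uniformly random subspace of their orthogonal complement. That complement has dimension $d'\ge d/2$, and the block has dimension $9q\le d'/8$. A fixed vector therefore hits the block with conditional probability at most $e^{-d'/12}\le e^{-d/24}$ \cite[Lemma 2.2]{dg}. This event depends only on blocks $1,\dots,j$. Hence $n$ fixed vectors together hit $h$ or more blocks with probability at most
\begin{equation}\label{eq:fixed}
(q^2n)^he^{-dh/24}\le e^{-dh/48}.
\end{equation}

\emph{Step 3: an epoch started from a fixed state behaves almost like fixed queries.} Fix an epoch number and a memory state, and run one epoch from that state. Its $n$ queries are functions of its first $n-1$ answers. Let $\mathbb P_u$ be the law of these answers given the $u_k$. Let $\mathbb P_0$ be their law when $G$ is deleted from \eqref{eq:hard}.

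For $t\le n-1$, condition on the first $t-1$ visited vectors $b_i$. Whichever index is chosen next, its $b_i$ is Gaussian. Its mean is minus the sum of the visited vectors divided by $n-t+1$, and its covariance is $\sigma^2(1-\frac1{n-t+1})I\succeq\frac{\sigma^2}2I$. Given the earlier answers, the $t$-th answer is thus Gaussian with the same covariance under both laws. The two means differ by
\[
\nabla G(x_t)+\frac1{n-t+1}\sum_{t'<t}\nabla G(x_{t'}),
\]
which has norm at most $n\sqrt K$. Integrating out the answers from last to first gives
\[
\E_0\big[(d\mathbb P_u/d\mathbb P_0)^2\big]\le\exp(2n^3K/\sigma^2)=e .
\]
Let $A_u$ be the set of answer sequences whose queries hit at least $h$ blocks. Under $\mathbb P_0$ the queries do not depend on the $u_k$. Cauchy--Schwarz, Jensen's inequality and \eqref{eq:fixed} now give
\[
\E_u\,\mathbb P_u(A_u)\le\big(e\,\E_u\,\mathbb P_0(A_u)\big)^{1/2}\le2e^{-dh/96}.
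\]

\emph{Step 4: counting.} Take $h=\lceil96(1+S/d)\rceil$, and apply a union bound over the $2^S$ states and at most $q^2$ epoch numbers. Except with probability $2q^2e^{-d}\le0.01$, every epoch of the real run hits fewer than $h$ blocks. If $Eh<q^2-1$, Step 1 shows that with probability at least $0.97$ the instance is admissible and the method fails. Averaging over the seed contradicts the assumed success probability. Hence $E\ge(q^2-1)/h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:span}}

\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_n$ be orthonormal and orthogonal to all the $u_k$, and let $\Pi$ be the projection onto their span. In \eqref{eq:hard}, take $b_i=\sigma(\mathbf e_i-\frac1n\sum_j\mathbf e_j)$ with $\sigma=10^3nK^5$. This instance is admissible for $H=n\kappa^3$.

Keep a counter $\ell$, initially $1$. Call a query $x$ \emph{advancing} if $\nabla G(x)\ne\nabla G_\ell(x)$, and increase $\ell$ by one after each such query. We claim that all vectors available to the method are orthogonal to $u_k$ for $k>\ell$. If this holds before a query $x$, then $x$ is $(\ell+1)$-generic and $\ip{u_{\ell+1}}x=0$. Lemma~\ref{lem:hard}(c) gives $\nabla G(x)=\nabla G_{\ell+1}(x)$ when $\ell<K$, and Lemma~\ref{lem:hard}(b) preserves the claim. By Lemma~\ref{lem:hard}(a), success requires $\ell$ to reach $K$.

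Consider an epoch that begins with $\ell=\ell_0$ and contains $h+1$ advancing queries. Discard the first, and form the $h\times h$ matrix $Z$ whose rows are the coordinates of the others along $u_{\ell_0+1},\dots,u_{\ell_0+h}$. This matrix is triangular. By Lemma~\ref{lem:hard}(c), $|\det Z|\ge2^h$ and $\|Z\|\le17K^3$.

Let $s_t=\nabla G(x_t)$ for the $t$-th query of the epoch. Every query has the form
\[
x=v+\sum_{t<n}\alpha_t(b_{i_t}+s_t),
\]
where $v$ lies in the span of the $M$ carried vectors. Let $A$ be the matrix with columns $\Pi(b_{i_t}+s_t)$ for $t<n$. Its least singular value is at least $\sigma/\sqrt n-\sqrt{nK}\ge\sigma/(2\sqrt n)$, and $\alpha=A^+\Pi(x-v)$.

The row of $Z$ that belongs to $x$ is $V\alpha$, where $V$ has entries $\ip{u_{\ell_0+k}}{s_t}$ and $\|V\|\le\sqrt{nK}$. In
\[
V\alpha=VA^+\Pi x-VA^+\Pi v,
\]
the second term lies in a fixed subspace of dimension at most $M$. The first has norm at most $36nK/\sigma$, because $\|\Pi x\|\le18\sqrt K$ for an advancing query. So $Z$ is within operator norm $1/(17K^3)$ of a matrix of rank at most $M$. If $h\ge M$, multiplying the singular values gives $2^h\le(17K^3)^{2M-h}$. Hence $h\le2M$, and the method needs at least $(K-1)/(2M+1)$ epochs.
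\end{proof}

\end{document}
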